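# Minimax rates for testing whether interactions can be removed by a change of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The atomic dimension of a multivariate function, that is, its highest order of interaction, depends on the scale on which the function is recorded. In the Gaussian white noise model with an anisotropic Hölder signal, we test whether the signal is obtained by applying a nondecreasing link to a function of atomic dimension at most $k$. Two rates govern the problem: the signal detection rate $r_\varepsilon$, which is optimal when the scale is fixed, and the rate $e_\varepsilon$ for estimating a function of the $k$ roughest variables.

For an arbitrary nondecreasing link and a continuous inner function, the minimax separation rate is $r_\varepsilon+e_\varepsilon$ up to logarithmic factors. We prove this for additivity ($k=1$) at every smoothness, and for $k\ge2$ below a smoothness bound, which is $s\le\max(k,d/2)$ in the isotropic case. For bi-Lipschitz links of smoothness $\beta\geq1$ and a smooth inner function, the rate is $r_\varepsilon+e_\varepsilon^\beta$ up to logarithmic factors, provided that $\beta=1$, or the signal is isotropic, or the link is at least as smooth as the signal. Finally, keeping the level over rougher null functions can cost a power of the noise level, whereas it costs nothing on a fixed scale.

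*Keywords:* Anisotropy; Atomic dimension; Hypothesis testing; Metric entropy; Minimax rate; Removable interaction; Sobol decomposition; Unknown link.

## 1. Introduction

An interaction found in multidimensional data may be an effect of the measurement scale. A product of $d$ positive univariate functions typically has interactions of all orders, while its logarithm has none. Deciding whether interactions can be removed by a monotone transformation is an old problem, going back to Tukey [24], Box and Cox [4] and Kruskal [16]. It motivates the method of Breiman and Friedman [5], and it affects the interpretation of experiments in psychology [20] and genetics [22]. This paper studies how small a non-removable interaction can be while remaining detectable.

Our starting point is the work of Aston et al. [2]. They test the atomic dimension of an anisotropic function by measuring the energy of its Sobol components. For the component of highest order they obtain the signal detection rate $r_\varepsilon$, with no smoothness assumption under the null hypothesis. Abramovich et al. [1], Comminges and Dalalyan [9] and Cho and Liu [8] give related tests. In these works the scale is chosen beforehand, so that the absence of an interaction is a linear constraint. Gozalo and Linton [11] test additivity with a link known up to finitely many parameters. Horowitz and Mammen [12] allow an unknown link and derive optimal estimation rates when the link and the components are smooth. To our knowledge, no minimax separation rate was known for the hypothesis that interactions can be removed.

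When the scale is free, a second rate appears. It is the rate $e_\varepsilon$ for *estimating* a function of the $k$ roughest variables. We prove three results.

- For arbitrary nondecreasing links, the separation rate is $r_\varepsilon+e_\varepsilon$ up to logarithms (Theorem 4.1). For additivity this holds in every dimension and for every smoothness vector. For $k\ge2$ it holds below a smoothness bound. When $e_\varepsilon$ dominates, testing the structure is essentially as hard as estimating a function that has it.
- For bi-Lipschitz links of smoothness $\beta$ and smooth inner functions, the rate is $r_\varepsilon+e_\varepsilon^\beta$ up to logarithms (Theorem 4.2). We prove this in all isotropic problems, and in anisotropic problems when $\beta=1$ or the link is smooth enough. The unknown scale is then free of cost above an explicit threshold $\beta^*<2$.
- Smoothness under the null hypothesis cannot be dispensed with. Validity over rougher functions can slow the rate by a power of $\varepsilon$. We identify this power for bi-Lipschitz links and smoothness at most one (Theorem 5.1).

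Several tools come from earlier work. Minimum distance tests for null hypotheses of small entropy were studied by Gayraud and Pouet [10] and Bull and Nickl [6]. Moment matching was used by Lepski et al. [18] and Cai and Low [7], and by Juditsky and Nemirovski [14] to show that testing positivity is almost as hard as estimation. Blanchard et al. [3] relate testing rates to the regularity of a convex null hypothesis. The $\beta$-th power of an estimation rate also occurs in the estimation of $\beta$-smooth functionals [15]. Our certificates of non-removability are cancellation conditions in the sense of Luce and Tukey [21] and Scott [23].

There are three main new ingredients. The first shows that, for $k=1$, the smoothness of the signal forces an arbitrary link to be close to a piecewise polynomial with few pieces wherever it matters. The second is a Newton procedure that checks the accuracy of its own linearization. The third is a construction that turns a bound on many small coefficients into a cancellation condition.

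Section 2 defines the function classes and Section 3 states the testing problem. Section 4 presents the procedures and their rates. Section 5 deals with rougher null hypotheses, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2. Atomic dimension and changes of scale

Fix integers $1\le k<d$. Let $\mathcal V_k$ be the space of functions $g(x)=\sum_{|S|=k}g_S(x_S)$ on $[0,1]^d$, where the $g_S$ are real Borel functions. These are the functions of atomic dimension at most $k$.

Let $E_T$ integrate out the variables that are not in $T$. The sum of the Sobol components of order at most $k$ is
$$\Pi h=\sum_{|S|\le k}\ \sum_{T\subset S}(-1)^{|S|-|T|}E_Th .$$
The operator $\Pi$ is an orthogonal projection in $L_2$ and is bounded on every $L_p$, $1\le p\le\infty$. A bounded Borel function $g$ belongs to $\mathcal V_k$ if and only if $\Pi g=g$.

**Definition 2.1** (Removable interactions). We denote by $\mathcal S_k$ the set of square integrable functions $G\circ g$, where $g\in\mathcal V_k$ and the link $G:\mathbb R\to\mathbb R$ is nondecreasing.

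For example, $(1+x_1)(1+x_2)$ belongs to $\mathcal S_1$, whereas $(2x_1-1)(2x_2-1)$ does not.

**Definition 2.2** (Hölder ball). A univariate function belongs to $H^s(R)$ if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $R$, and the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$. For $\underline s\in(0,\infty)^d$, the ball $\mathcal H^{\underline s}(R)$ consists of the functions whose restrictions to lines parallel to the $u$-th axis belong to $H^{s_u}(R)$, for every $u$.

We order the variables so that $s_1\le\dots\le s_d$, and put
$$\gamma^{-1}=\sum_{u=1}^ds_u^{-1},\qquad \gamma_k^{-1}=\sum_{u=1}^ks_u^{-1}.$$

**Definition 2.3** (Regular links). Fix $L>1$. The class $\mathcal G_1$ consists of the functions $G:\mathbb R\to\mathbb R$ whose difference quotients lie in $[L^{-1},L]$. For $\beta>1$, $\mathcal G_\beta$ consists of the differentiable $G\in\mathcal G_1$ with $G'\in H^{\beta-1}(L)$ on $\mathbb R$.

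For $0<t\le1$, cut the $u$-th axis into $K_u(t)=\lceil t^{-1/s_u}\rceil$ equal intervals. Let $P_t$ be the orthogonal projection onto the functions that are polynomial on each resulting box, with degree less than $\lceil s_u\rceil$ in $x_u$. It commutes with $\Pi$. It is also a product of univariate projections that are uniformly bounded in the supremum norm. Applying Taylor's formula in one variable at a time, and counting dimensions, gives for $f\in\mathcal H^{\underline s}(R)$
$$\|f-P_tf\|_\infty\le Ct,\qquad \operatorname{rank}P_t\le Ct^{-1/\gamma},\qquad \operatorname{rank}\Pi P_t\le Ct^{-1/\gamma_k}.\tag{1}$$

## 3. Model and minimax framework

We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1]^d,$$
where $W$ is a Brownian sheet. The null hypothesis is one of the sets
$$\mathcal N_0=\{G\circ g\in\mathcal H^{\underline s}(R):\ G\text{ nondecreasing},\ g\in\mathcal V_k\text{ continuous}\},$$
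$$\mathcal N_\beta=\{G\circ g\in\mathcal H^{\underline s}(R):\ G\in\mathcal G_\beta,\ g\in\mathcal V_k\cap\mathcal H^{\underline s}(R)\},\qquad\beta\ge1 .$$
The set $\mathcal N_0$ contains every function of the ball whose interactions of order above $k$ are removed by some continuous, strictly increasing transformation. The alternative is
$$\mathcal A(\rho)=\{f\in\mathcal H^{\underline s}(R):\ \operatorname{dist}(f,\mathcal S_k)\ge\rho\},$$
where distances are taken in $L_2$. Since the distance is measured to the whole of $\mathcal S_k$, no function is an alternative merely because its link or inner function violates a norm constraint.

**Definition 3.1.** Let $\alpha\in(0,\frac12)$. The minimax separation radius $\rho_\varepsilon(\mathcal N)$ is the infimum of the $\rho$ for which some test $\Delta$, possibly randomized, satisfies
$$\sup_{f\in\mathcal N}\mathbb P_f(\Delta=1)+\sup_{f\in\mathcal A(\rho)}\mathbb P_f(\Delta=0)\le\alpha .$$

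The two reference rates are
$$r_\varepsilon=\varepsilon^{4\gamma/(1+4\gamma)},\qquad e_\varepsilon=\varepsilon^{2\gamma_k/(1+2\gamma_k)} .$$
We always have $e_\varepsilon^2\le r_\varepsilon$. The rate $e_\varepsilon$ is slower than $r_\varepsilon$ exactly when $\gamma_k<2\gamma$, that is, when the $k$ roughest variables carry more than half of the harmonic sum.

Throughout, $\varepsilon$ is small enough. The constants $c,C$ may change from line to line and depend only on $d,k,R,L,\beta,\alpha$ and the smoothness parameters.

## 4. Nonparametric tests for an unknown link

**Definition 4.1** (Test statistic). Let $P$ be an orthogonal projection of finite rank. Let $\mathcal B$ be a finite-dimensional affine subspace of $L_2$, and $Q$ the orthogonal projection onto its direction space. We set
$$T_P(\mathcal B)=\operatorname{dist}^2(PY,\mathcal B)-\varepsilon^2\operatorname{tr}(P-PQP).$$

### 4.1. Arbitrary nondecreasing links

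**Definition 4.2** (Net procedure). Given $t$, a finite set $\mathcal C\subset\mathcal S_k$ and a constant $C_1$, reject when $\min_{h\in\mathcal C}T_{P_t}(\{h\})>C_1t^2$.

No regularity bound is imposed on the links or inner functions in $\mathcal N_0$. The set nevertheless has small nets.

**Proposition 4.1.** *For small $t$, the set $\mathcal N_0$ contains a $t$-net $\mathcal C$ for the supremum norm with*
$$\log|\mathcal C|\le C\,(t^{-1/\gamma_k}+t^{-1})\log t^{-1}.$$
*If $k=1$, it contains one with $\log|\mathcal C|\le C\,t^{-1/s_1}\log^\nu t^{-1}$, where $\nu\ge1$ depends only on $s_1$.*

Thus smooth functions that are additive on some scale have the entropy of univariate functions, up to logarithms, however irregular the scale is allowed to be.

**Theorem 4.1.** *Let $\underline s\in(0,\infty)^d$. Put $\bar e_\varepsilon=e_\varepsilon$ if $k=1$, and $\bar e_\varepsilon=e_\varepsilon+\varepsilon^{2/3}$ if $k\ge2$. Then*
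$$c\Big(r_\varepsilon+\frac{e_\varepsilon}{\log^2\varepsilon^{-1}}\Big)\le\rho_\varepsilon(\mathcal N_0)\le C\big(r_\varepsilon+\bar e_\varepsilon\log^\nu\varepsilon^{-1}\big).$$
*In particular, if $k=1$, or $\gamma_k\le1$, or $\gamma\le\frac12$, the minimax rate is $r_\varepsilon+e_\varepsilon$ up to a logarithmic factor.*

For additivity the theorem gives the exponent in all cases. If $s_1^{-1}<\sum_{u\ge2}s_u^{-1}$, the rate is exactly $r_\varepsilon$, as on a fixed scale. This includes all isotropic problems with $d\ge3$. Otherwise the rate is $\varepsilon^{2s_1/(1+2s_1)}$ up to logarithms. In dimension two, any anisotropy therefore makes the unknown scale cost a power of $\varepsilon$, and extra smoothness in the second variable does not improve the exponent.

### 4.2. Links of smoothness $\beta$

For $\beta=1$ we use the net procedure again. For $\beta>1$ we replace points by tangent spaces. Put
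$$\bar\beta=\min(\beta,2),\qquad \psi(y)=\min(|y|,|y|^{\bar\beta}),\qquad \Lambda(h)=\|\psi(h)\|_2,\qquad b_\varepsilon=\varepsilon^{2\gamma/(1+2\gamma)}.$$
Let $n$ be the least integer with $\bar\beta^{\,n}\,2\gamma/(1+2\gamma)\ge1$. Using auxiliary Gaussian noise, split $Y$ into independent observations $Y_0,\dots,Y_{n+2}$ of $f$, each with noise level $\sigma=\varepsilon\sqrt{n+3}$.

**Definition 4.3** (Newton procedure). Let $t$, a constant $C_1$ and a finite set $\mathcal L\subset\mathcal G_\beta$ be given. For each $G\in\mathcal L$, compute
$$g_0=\Pi\big[G^{-1}(P_{b_\varepsilon}Y_0)\big],\qquad g_{i+1}=g_i+\Pi\Big[\frac{P_{e_\varepsilon}Y_{i+1}-G(g_i)}{G'(g_i)}\Big],\quad 0\le i\le n,\tag{2}$$
and form the affine space
$$\mathcal B_G=\{G(g_n)+G'(g_n)(v-g_n):\ v\in\operatorname{ran}\Pi P_t\}.$$
Accept if some $G\in\mathcal L$ satisfies both
$$\Lambda(g_{n+1}-g_n)\le C_1t\qquad\text{and}\qquad T_{P_t}(\mathcal B_G)\le C_1t^2,\tag{3}$$
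where $T_{P_t}$ is computed from $Y_{n+2}$ with $\sigma$ in place of $\varepsilon$.

The starting value $g_0$ is a marginal integration estimator, as in Linton and Härdle [19]. The first condition in (3) is needed because an alternative may lie on a tangent space, far from the point of contact.

Define
$$\lambda=\frac1{\max(\beta,s_1)},\qquad \tilde\gamma^{-1}=\gamma_k^{-1}+\lambda,\qquad \tilde r_\varepsilon=\varepsilon^{4\tilde\gamma/(1+4\tilde\gamma)}.$$

**Theorem 4.2.** *For all $\underline s\in(0,\infty)^d$ and $\beta\ge1$,*
$$c\Big(r_\varepsilon+\Big(\frac{e_\varepsilon}{\log^2\varepsilon^{-1}}\Big)^{\beta}\Big)\le\rho_\varepsilon(\mathcal N_\beta)\le C\big(r_\varepsilon+e_\varepsilon^\beta+\tilde r_\varepsilon\big).$$
*The term $\tilde r_\varepsilon$ can be deleted if*
$$\beta=1\qquad\text{or}\qquad\max(\beta,s_1)\sum_{u>k}s_u^{-1}\ge1.\tag{4}$$
*Condition (4) holds in every isotropic problem, and whenever $\beta\ge s_{k+1}$.*

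The two terms $r_\varepsilon$ and $e_\varepsilon^\beta$ are equal at
$$\beta^*=\frac{4+2\gamma_k^{-1}}{4+\gamma^{-1}}<2 ,$$
which is $(4s+2k)/(4s+d)$ in the isotropic case. Under (4), the rate is exactly $r_\varepsilon$ for $\beta\ge\beta^*$. For $1\le\beta<\beta^*$ it is slower than $r_\varepsilon$ by a power of $\varepsilon$.

Consider, for instance, the three-way interaction of a Lipschitz function of three variables. The fixed-scale rate $\varepsilon^{4/7}$ persists for $\beta\ge8/7$. Up to logarithms, the rate is $\varepsilon^{\beta/2}$ for $1\le\beta<8/7$, and $\varepsilon^{1/2}$ for arbitrary links.

**Remark 4.1.** The lower bound of order $e_\varepsilon^\beta$, up to logarithms, uses a single link. This link depends on $\varepsilon$ and may be revealed to the statistician. The loss therefore comes from the possible roughness of the link.

## 5. Tests that remain valid for rougher functions

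The tests of [2] keep their level without smoothness assumptions. A test for an unknown scale that adapts to smoothness would similarly have to keep its level over rough null functions.

Let $\underline s'$ be a second smoothness vector, and let $\mathcal N'_\beta$ be defined like $\mathcal N_\beta$ with $\underline s'$ in place of $\underline s$. Let $1/\gamma_k'$ be the sum of the $k$ largest values of $1/s_u'$, and put
$$r_\varepsilon'=\varepsilon^{4\gamma_k'/(1+4\gamma_k')}.$$
The alternative $\mathcal A(\rho)$ is still defined with $\underline s$.

**Theorem 5.1.** *(i) For all $\underline s,\underline s'$ and $\beta\ge1$, we have $\rho_\varepsilon(\mathcal N'_\beta)\ge c\,(r'_\varepsilon)^\beta$.*

*(ii) If $s'_u\le s_u\le1$ for every $u$, then*
$$c\Big(r_\varepsilon+\frac{e_\varepsilon}{\log^2\varepsilon^{-1}}+r'_\varepsilon\Big)\le\rho_\varepsilon(\mathcal N_1')\le C\big(r_\varepsilon+e_\varepsilon\log\varepsilon^{-1}+r'_\varepsilon\big).$$

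The exponent in (i) does not depend on $\underline s$, and it tends to zero with $\gamma_k'$. Hence a test that is valid at every smoothness cannot attain any polynomial separation rate, however large $\underline s$ and $\beta$ are. The reason is that undetectable oscillations of the inner function average the link, and they can do so differently in different regions.

## 6. Discussion

For additivity under an arbitrary nondecreasing link, we have determined the minimax exponent for all smoothness vectors. For regular links, we have determined it in all isotropic problems and in the anisotropic problems that satisfy (4).

Some cases remain open. For $k\ge2$ and arbitrary links, our bounds differ by a power of $\varepsilon$ when both $\gamma_k>1$ and $\gamma>\frac12$. For regular links they may differ when (4) fails. We have not identified the exact logarithmic factors. Finally, the procedures search over large nets, and we make no claim about their computational cost.

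## Appendix A

### A.1. Preliminary results

**Lemma A.1.** *Let $P$ have rank $K$, and let $\mathcal B_1,\dots,\mathcal B_M$ be fixed affine subspaces of dimension at most $D$. Put $d_j=\operatorname{dist}(Pf,\mathcal B_j)$ and $x=1+\log M$. For every $f\in L_2$, with probability at least $1-\alpha/4$,*
$$|T_P(\mathcal B_j)-d_j^2|\le\tfrac12d_j^2+C\varepsilon^2\big(\sqrt K+\sqrt{Dx}+x\big)\quad\text{for all }j.$$

**Proof.** Write $PY=Pf+\varepsilon\xi$, where $\xi$ is standard Gaussian in the range of $P$. Let $m_j$ be $Pf$ minus its projection onto $\mathcal B_j$. Then
$$T_P(\mathcal B_j)-d_j^2=2\varepsilon\langle m_j,\xi\rangle+\varepsilon^2(\|\xi\|_2^2-K)-\varepsilon^2\big(\|Q_j\xi\|_2^2-\mathbb E\|Q_j\xi\|_2^2\big).$$
We bound each term in absolute value, outside an event of probability $\alpha/12$.

By the Gaussian tail bound, the first is at most $C\varepsilon d_j\sqrt x\le\frac12d_j^2+C\varepsilon^2x$ for all $j$. The second does not depend on $j$, and is at most $C\varepsilon^2\sqrt K$ by Chebyshev's inequality.

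Finally, $\|Q_j\xi\|_2^2$ is a sum of at most $D$ independent $\chi_1^2$ variables with weights in $[0,1]$. By [17, Lemma 1], it deviates from its mean by more than $2\sqrt{Dy}+2y$ with probability at most $2\exp(-y)$. Take $y=Cx$ and use a union bound. □

**Lemma A.2.** *Let $\mathcal N\subset\mathcal H^{\underline s}(R)$ and $r_\varepsilon\le t\le1$. Suppose that every element of $\mathcal N$ is within $Ct$ of a finite set $\mathcal C\subset\mathcal S_k$, and that $\varepsilon^2\log|\mathcal C|\le Ct^2$. Then $\rho_\varepsilon(\mathcal N)\le C't$.*

**Proof.** The condition $t\ge r_\varepsilon$ means that $\varepsilon^2t^{-1/(2\gamma)}\le t^2$. By (1), the remainder in Lemma A.1, applied with $D=0$, is therefore at most $Ct^2$. On the event of that lemma, the net procedure with $C_1$ large accepts every $f\in\mathcal N$. On the same event, acceptance of any $f\in\mathcal H^{\underline s}(R)$ implies $\operatorname{dist}(f,\mathcal C)\le Ct$. □

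We also use two standard counting facts.

**(F1)** A family of $N$ linear forms on $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Ni\le(2N+1)^D$ sign patterns in $\{-,0,+\}^N$.

**(F2)** The set $\mathcal V_k\cap\mathcal H^{\underline s}(R)$ has a $t$-net for the supremum norm of log-cardinality at most $Ct^{-1/\gamma_k}$. For a ball $H^s(R)$ on a bounded interval, the bound is $Ct^{-1/s}$.

To check (F2), choose $J$ with $2^{-J}\asymp t$. By (1), the increment $(P_{2^{-j}}-P_{2^{1-j}})g$ lies in a ball of radius $C2^{-j}$ in a space of dimension at most $C2^{j/\gamma_k}$. Cover this ball with precision $2^{j-2J}$. The total log-cardinality is at most $C\sum_{j\le J}2^{j/\gamma_k}(J-j+1)\le Ct^{-1/\gamma_k}$. The univariate case is identical.

### A.2. Proof of Proposition 4.1

Place $\lceil s_u\rceil$ equally spaced nodes inside each of the $K_u(t)$ intervals of the $u$-th axis, and let $\mathbb X$ be the product grid. The error bound in (1) also holds for piecewise polynomial interpolation on $\mathbb X$, by the same argument. Thus two functions of $\mathcal H^{\underline s}(R)$ that differ by at most $\eta$ on $\mathbb X$ differ by at most $C(t+\eta)$ everywhere.

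It is enough to encode the values on $\mathbb X$ and keep one member of $\mathcal N_0$ for each code.

**The general bound.** The restrictions of $\mathcal V_k$ to $\mathbb X$ form a space of dimension at most $Ct^{-1/\gamma_k}$. Apply (F1) to the forms $g(x)-g(x')$. It shows that these restrictions induce at most $\exp(Ct^{-1/\gamma_k}\log t^{-1})$ orderings of $\mathbb X$.

Along the ordering induced by $g$, the sequence $\lfloor G(g(x))/t\rfloor$ is nondecreasing and has at most $2R/t+2$ possible values. It is determined by the number of occurrences of each value. This leaves at most $(|\mathbb X|+1)^{2R/t+2}$ possibilities. Rescaling $t$ by a constant proves the first bound.

**The case $k=1$.** Put $q=\lceil\log t^{-1}\rceil$ and $\ell=\lceil s_d\rceil$. We call $[z,z+w]$, with $w\ge0$, a *regular piece* for a function $F$ if
$$|F(z+wy)-p(y)|\le C\sqrt q\,t\qquad(0\le y\le1)$$
for some polynomial $p$ of degree at most $q$ with coefficients bounded by $C\sqrt q$.

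The next lemma says that if all small translates of $F$ are nearly polynomial in one common monotone parametrization, then $F$ is nearly piecewise polynomial in its own variable.

**Lemma A.3.** *Let $F:\mathbb R\to[-R,R]$ be Borel, and let $x(\cdot)$ be strictly monotone on $[-w,w]$. Suppose that for each $|\vartheta|\le w$ there is a polynomial $p_\vartheta$ of degree less than $\ell$ such that*
$$|F(y+\vartheta)-p_\vartheta(x(y))|\le Ct\qquad(|y|\le w).\tag{5}$$
*Then $[-w/2,w/2]$ is covered by at most $Cq^{3/2}$ regular pieces for $F$.*

**Proof.** Put $N=2\ell^2$ and $\eta_0=w/(4qN)$, and fix $0<\eta\le\eta_0$. Let $h_0=F$ and $h_{i+1}(y)=h_i(y+\eta/2)-h_i(y-\eta/2)$. Taking differences of (5) in $\vartheta$ gives polynomials $p_{i,\vartheta}$ of degree less than $\ell$ with
$$|h_i(y+\vartheta)-p_{i,\vartheta}(x(y))|\le C2^it,\qquad |y|\le w,\quad|\vartheta|\le w-i\eta/2.\tag{6}$$

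For $i\le2q$, let $M_i=\sup\{|h_i(y)|:|y|\le w-iN\eta\}$. Take $i<2q$ and $|y_0|\le w-(i+1)N\eta$. Define an $N\times N$ matrix by
$$X_{jl}=p_{i,y_0-j\eta}\big(x((l+\tfrac12)\eta)\big)-p_{i,y_0-j\eta}\big(x((l-\tfrac12)\eta)\big),\qquad 0\le j,l<N .$$
Its rank is at most $\ell$.

Each row lists the increments of a polynomial of degree less than $\ell$ along a monotone sequence of points. The values of that polynomial at these points form at most $\ell$ monotone runs, and by (6) they are bounded by $M_i+C2^it$. So every absolute row sum, and hence the modulus of every eigenvalue, is at most $2\ell(M_i+C2^it)$. Therefore
$$|\operatorname{tr}X|\le2\ell^2(M_i+C2^it).$$
By (6), each diagonal entry is within $C2^{i+1}t$ of $h_{i+1}(y_0)$. Since $N=2\ell^2$, we obtain $M_{i+1}\le M_i+C2^it$. Thus $M_{2q}\le R+C4^qt\le C4^qt$.

Divide $h_{2q}$ by its central coefficient, whose modulus is $\binom{2q}q\ge4^q/(2\sqrt q)$. This gives numbers $c_j$, depending only on $q$, with $\sum|c_j|\le2\sqrt q$ and
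$$\Big|F(y)-\sum_{0<|j|\le q}c_jF(y+j\eta)\Big|\le C\sqrt q\,t\qquad(|y|\le w/2,\ |\eta|\le\eta_0).$$

As in the classical proof of the Jackson–Stechkin inequality, we now average over $\eta$. Let $\eta$ be centered Gaussian with standard deviation $\varsigma=\eta_0/\sqrt{2q}$. Then $\mathbb P(|\eta|>\eta_0)\le2t$. Hence, on $[-w/2,w/2]$, the function $F$ is within $C\sqrt q\,t$ of
$$\tilde F(y)=\sum_{0<|j|\le q}c_j\,\mathbb EF(y+j\eta).$$
The $i$-th derivative of the standard Gaussian density has $L_1$ norm at most $\sqrt{i!}$. So $\|\tilde F^{(i)}\|_\infty\le C\sqrt q\sqrt{i!}\,\varsigma^{-i}$. Since $((q+1)!)^{-1/2}\le Ct$, Taylor's formula shows that every subinterval of $[-w/2,w/2]$ of length at most $\varsigma$ is a regular piece. Finally, $w/\varsigma\le Cq^{3/2}$. □

Let $f=G(g)\in\mathcal N_0$, where $g=\sum_ug_u(x_u)$ and the $g_u$ are continuous. We may assume that $|G|\le R$ and $\min g_u=0$. Put $K=K_1(t)$. Each axis has at most $K$ intervals and at most $CK$ nodes. We claim that
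$$g(\mathbb X)\text{ is covered by at most }M=CKq^{3/2}\text{ regular pieces for }G.\tag{7}$$

*Step 1: where Lemma A.3 applies.* Choose $u$ so that $A=\max g_u$ is largest. Let $[0,B]$ be the range of the sum of the other components, so that $B\le dA$. If $B=0$, then $g(\mathbb X)$ has at most $CK$ points, and (7) holds with pieces of length zero. Assume $B>0$.

Let $E$ be the set of endpoints of the intervals $g_u(I)$, where $I$ runs over the closed intervals of the $u$-th axis. Then $|E|\le2K$. For $0<z<A+B$, put $D_z=[0,A]\cap[z-B,z]$.

Suppose that $[a-w,a+w]\subset D_z$, with $w>0$, has no point of $E$ in its interior. It is then contained in one set $g_u(I)$. Move within $I$ from a point where $g_u=a-w$ to a point where $g_u=a+w$. Let $x(y)$ be the first point met where $g_u=a+y$. This map is strictly monotone.

For $|\vartheta|\le w$ we have $z-a+\vartheta\in[0,B]$, so we can fix the other variables to make their components sum to this value. On the resulting line, $f$ equals $G(z+y+\vartheta)$ at $x(y)$. It is also within $Ct$ of a polynomial of degree less than $\ell$ on $I$. Hence (5) holds for $F=G(z+\cdot)$, and $[z-w/2,z+w/2]$ is covered by $Cq^{3/2}$ regular pieces.

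*Step 2: covering the grid values.* Put $B'=\min(A,B)\ge B/d$. Cover $(0,A+B)$ by three families of intervals $U$:

- the dyadic intervals $(2^{-j-1}B',2^{-j}B']$, for $j\ge0$;
- their reflections under $z\mapsto A+B-z$;
- consecutive intervals of length $B'$ in the remaining central part, the last one possibly shorter.

At most $CK$ of these intervals meet $g(\mathbb X)$. For the first family, a sum of $d$ nonnegative terms lies between its largest term and $d$ times that term, and the terms take at most $CK$ values on the grid. The second family is treated in the same way, using $\max g_v-g_v$ in place of $g_v$. For the third, $g(\mathbb X)$ is contained in $CK$ intervals of length $B$.

For $z\in U$, the interval $D_z$ has length $\min(z,A+B-z,B')\ge|U|$. Let $U'$ be the union of the middle thirds of the $D_z$, for $z\in U$. The sets $U'$ have bounded overlap. Indeed, the middle third is $[z/3,2z/3]$ in the first family, the second family is symmetric, and $U'\subset U-[0,B]$ in the third.

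For each $z\in U$, the middle third of $D_z$ contains an interval as in Step 1, with
$$w=\frac{|U|}{6(1+|E\cap U'|)}.$$
Thus $U$ is covered by $Cq^{3/2}(1+|E\cap U'|)$ regular pieces. Sum over the intervals $U$ that meet $g(\mathbb X)$, and add the two points $0$ and $A+B$. This proves (7).

*Step 3: encoding.* Write the pieces as $[z_i,z_i+w_i]$, for $i\le M$. Round the coefficients of their polynomials to multiples of $t/q$. There are at most $\exp(CMq^2)$ outcomes.

With $N'=\lceil q^2/t\rceil$, record also the signs of
$$g(x)-z_i-w_i\,j/N',\qquad x\in\mathbb X,\quad i\le M,\quad 0\le j\le N'.$$
These are at most $t^{-C}$ linear forms in at most $CM$ variables, namely the $z_i$, the $w_i$ and the values of the components of $g$ at the nodes. By (F1) they have at most $\exp(CMq)$ patterns.

For each $x\in\mathbb X$, the signs identify a piece containing $g(x)$. When that piece is not a point, they also give the relative position of $g(x)$ in it up to $1/N'$. The polynomials have Lipschitz constant at most $Cq^{5/2}$ on $[0,1]$, so the code determines $f(x)$ up to $C\sqrt q\,t$.

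We have obtained a $C\sqrt q\,t$-net of log-cardinality at most $Ct^{-1/s_1}q^{7/2}$. Rescaling $t$ gives the second bound, with $\nu=\frac72+\frac1{2s_1}$. □

### A.3. Proofs of Theorems 4.1 and 4.2

The upper bound of Theorem 4.1 follows from Proposition 4.1 and Lemma A.2 with $t=r_\varepsilon+\bar e_\varepsilon\log^\nu\varepsilon^{-1}$. Its lower bound follows from that of Theorem 4.2, because $\mathcal N_1\subset\mathcal N_0$.

The two bounds of Theorem 4.2 are Propositions A.1 and A.2 below. For its last assertion, note that $\lambda\le\gamma_k^{-1}$ always gives $\tilde r_\varepsilon\le e_\varepsilon$. The second condition in (4) gives $\tilde r_\varepsilon\le r_\varepsilon$.

**Lemma A.4.** *There is a set $\mathcal L\subset\mathcal G_\beta$ with $\log|\mathcal L|\le Ct^{-\lambda}$ and the following property. Whenever $f=G_*\circ g$ is a representation as in the definition of $\mathcal N_\beta$, some $G\in\mathcal L$ satisfies $\|f-G\circ g\|_\infty\le Ct$.*

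**Proof.** We have $|g|\le R$ and $|G_*(0)|\le R+LR$. Applying (F2) to the restrictions of the links to $[-R,R]$ gives a suitable set with $\log|\mathcal L|\le Ct^{-1/\beta}$.

For the other bound, join a minimizer of $g$ to a maximizer by $d$ segments, one parallel to each axis. The function $g$ takes all its values on the $d$ lines carrying these segments. The restrictions of $f$ and $g$ to these lines are $2d$ univariate Hölder functions of smoothness at least $s_1$.

By (F2), the triples $(f,g,G_*)$ fall into at most $\exp(Ct^{-1/s_1})$ classes, within which these restrictions differ by at most $t$. Choose one triple in each class and keep its link $G$. If $y$ is a value of $g$, the chosen triple provides $y'$ with $|y-y'|\le t$ and $|G_*(y)-G(y')|\le t$. Hence $|G_*(y)-G(y)|\le(1+L)t$.

Keep the smaller of the two sets. □

**Proposition A.1** (Upper bound). *With $t=r_\varepsilon+e_\varepsilon^\beta+\tilde r_\varepsilon$, we have $\rho_\varepsilon(\mathcal N_\beta)\le Ct$.*

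**Proof.** For $\beta=1$, compose the links of Lemma A.4 with the net of (F2). This gives a $Ct$-net of log-cardinality at most $Ct^{-1/\gamma_k}\le Ct^2/\varepsilon^2$, and Lemma A.2 applies.

For $\beta>1$, we use the Newton procedure with the set $\mathcal L$ of Lemma A.4. The choice of $t$ gives
$$e_\varepsilon^{\bar\beta}\le t,\qquad\varepsilon^2\big(t^{-1/(2\gamma)}+t^{-1/(2\tilde\gamma)}+t^{-\lambda}\big)\le3t^2.\tag{8}$$
Conditionally on $Y_0,\dots,Y_n$, Lemma A.1 therefore applies to the spaces $\mathcal B_G$ with remainder $Ct^2$.

The function $\psi$ is $2$-Lipschitz and satisfies $\psi(y+y')\le4\psi(y)+4\psi(y')$. Consequently,
$$\Lambda(h+h')\le4\Lambda(h)+4\Lambda(h'),\qquad\Lambda(h)\le\min\big(\|h\|_2,\|h\|_{2\bar\beta}^{\bar\beta}\big).\tag{9}$$
For $G\in\mathcal G_\beta$ we also have
$$|G(y+y')-G(y)-G'(y)y'|\le L\,\psi(y').\tag{10}$$

*The noise in one step.* For a random function $h$, write $[h]_p=(\mathbb E\|h\|_p^p)^{1/p}$. Let $\xi$ be standard Gaussian in the range of $P_{e_\varepsilon}$, and let $w$ be a fixed function with $|w|\le L$. For $|S|\le k$, expand $\xi$ in a product orthonormal basis $\phi_i(x_S)\phi'_j(x_{S^c})$. By Bessel's inequality,
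$$\operatorname{Var}E_S[w\xi](x_S)=\sum_i\phi_i(x_S)^2\sum_j\langle w(x_S,\cdot),\phi_j'\rangle^2\le Ce_\varepsilon^{-1/\gamma_k}.$$
Since $\varepsilon^2e_\varepsilon^{-1/\gamma_k}=e_\varepsilon^2$, it follows that
$$[\sigma\Pi(w\xi)]_p\le C_p\,e_\varepsilon\qquad(2\le p<\infty).\tag{11}$$

*Type I error.* Let $f\in\mathcal N_\beta$ have inner function $g$, and take $G\in\mathcal L$ with $\|f-G(g)\|_\infty\le Ct$. The pointwise bias and standard deviation of $P_{b_\varepsilon}Y_0$ are at most $Cb_\varepsilon$. As $G^{-1}$ is Lipschitz, $[g_0-g]_p\le C_p(b_\varepsilon+t)$.

Insert (10) in (2) and use $\Pi(g-g_i)=g-g_i$. Bound the bias by (1) and the noise by (11), conditionally on $g_i$. This gives
$$[g_{i+1}-g]_p\le C_p\big([g_i-g]_{p\bar\beta}^{\bar\beta}+e_\varepsilon+t\big).$$
By induction, $[g_i-g]_p\le C_{i,p}(b_\varepsilon^{\bar\beta^i}+e_\varepsilon+t)$ for every finite $p\ge2$.

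Our choice of $n$ ensures $b_\varepsilon^{\bar\beta^n}\le\varepsilon\le e_\varepsilon$. By Markov's inequality, (8) and (9), with probability at least $1-\alpha/4$,
$$\Lambda(g-g_n)\le Ct\qquad\text{and}\qquad\Lambda(g_{n+1}-g_n)\le Ct.$$
Taking $v=P_tg$ in the definition of $\mathcal B_G$, we then get $\operatorname{dist}(P_tf,\mathcal B_G)\le Ct$ from (1) and (10). By Lemma A.1, condition (3) holds with probability at least $1-\alpha/2$ if $C_1$ is large.

*Type II error.* Let $f\in\mathcal H^{\underline s}(R)$, and condition on $Y_0,\dots,Y_n$. Let $Z_G=\sigma\Pi[\xi/G'(g_n)]$ be the noise in the last step of (2). By (8), (9) and (11), $\mathbb E\Lambda(Z_G)\le Ct$. Moreover, $\Lambda(Z_G)$ is a $2L\sigma$-Lipschitz function of $\xi$. Gaussian concentration and (8) give, with probability at least $1-\alpha/4$,
$$\max_{G\in\mathcal L}\Lambda(Z_G)\le Ct+C\varepsilon t^{-\lambda/2}\le Ct.$$

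Work on this event and on that of Lemma A.1. Suppose that some $G$ satisfies (3). There is then $v\in\operatorname{ran}\Pi P_t$ with
$$f=G(g_n)+G'(g_n)(v-g_n)+h,\qquad\|h\|_2\le Ct.$$
Substituting this in (2) yields
$$g_{n+1}-g_n=(v-g_n)+\Pi\Big[\frac h{G'(g_n)}\Big]+\Pi\Big[\frac{P_{e_\varepsilon}f-f}{G'(g_n)}\Big]+Z_G .$$
The second term on the right has $L_2$ norm at most $Ct$, and the third has supremum norm at most $Ce_\varepsilon$. Hence (3), (8) and (9) imply $\Lambda(v-g_n)\le Ct$. By (10), $\|f-G(v)\|_2\le Ct$.

Since $G(v)\in\mathcal S_k$, every $f\in\mathcal A(C't)$ is rejected with probability at least $1-\alpha/2$ when $C'$ is large. □

We now prepare the lower bounds. Fix four disjoint closed intervals $I_0,I_1,J_0,J_1\subset(0,1)$ of positive length. For each such interval $I$, fix a smooth function $\chi_I$ with values in $[0,1]$ that equals $1$ on $I$. We take their supports disjoint and contained in $(0,1)$.

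For $\omega\in\{0,1\}^{k+1}$ and $y\in\mathbb R^{k+1}$, put
$$I_\omega=\prod_{u\le k+1}I_{\omega_u}\times I_0^{\,d-k-1},\qquad J_\omega=\prod_{u\le k+1}J_{\omega_u}\times I_0^{\,d-k-1},\qquad\operatorname{sg}(y)=\prod_{u\le k+1}(2y_u-1).$$

**Lemma A.5** (Cancellation). *Let $\Omega\subset I_1^k$ be a Borel set. Suppose that*
$$\operatorname{sg}(\omega)\,(f(x)-f(z))\ge\eta>0$$
*for all $\omega$, $z\in J_\omega$ and $x\in I_\omega$. When $\omega_1=\dots=\omega_k=1$, we require this only for $(x_1,\dots,x_k)\in\Omega$. Then $\operatorname{dist}(f,\mathcal S_k)\ge c\,\eta\,|\Omega|^{1/2}$.*

**Proof.** Let $h=G\circ g\in\mathcal S_k$. Draw independent uniform points $X_u^i\in I_i$ and $Z_u^i\in J_i$, for $u\le k+1$ and $i=0,1$. Draw also one uniform point of $I_0^{\,d-k-1}$. Assemble them into points $X^\omega\in I_\omega$ and $Z^\omega\in J_\omega$. Each term of $g$ ignores one of the first $k+1$ variables, so
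$$\sum_\omega\operatorname{sg}(\omega)\big(g(X^\omega)-g(Z^\omega)\big)=0 .$$

The event $(X_1^1,\dots,X_k^1)\in\Omega$ has probability at least $|\Omega|$. On this event, suppose that $|f-h|<\eta/2$ at all $2^{k+2}$ points. Then $\operatorname{sg}(\omega)(h(X^\omega)-h(Z^\omega))>0$ for all $\omega$. Since $G$ is nondecreasing, every term in the sum above is positive, which is impossible.

So $|f-h|\ge\eta/2$ at one of the points. All these points have bounded densities, and taking expectations gives $\|f-h\|_2^2\ge c\eta^2|\Omega|$. □

**A calibrating function.** Let $0<a\le1$ and $0<\tau\le\frac14$. Put $m=c_1a^{\beta-1}\tau^\beta$, where $c_1\le2^{-k-3}$ is a small constant. Let $\Gamma$ be a smooth function with values in $[0,1]$, equal to $1$ on $[1,\frac32]$ and to $0$ outside $(\frac12,2)$. Set
$$H(y)=y-2^{k+1}m\,\Gamma\Big(\frac{y-2}\tau\Big).$$
The link
$$G(y)=aH(y/a)=y-2^{k+1}c_1(a\tau)^\beta\,\Gamma\Big(\frac{y-2a}{a\tau}\Big)$$
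belongs to $\mathcal G_\beta$ for small $c_1$, uniformly in $a$ and $\tau$.

Consider the multilinear polynomials
$$p(y)=(1+\tau)y_1\cdots y_k+y_{k+1},\qquad p^*(y)=2^{k+1}y_1\cdots y_{k+1}-\operatorname{sg}(y).$$
Both have degree at most $k$. With $y_u=\chi_{J_1}(x_u)$, define $g^\circ\in\mathcal V_k$ by
$$g^\circ(x)=p(y)+m\big(p^*(y)-p^*(0)\big)+m\,p^*(0)(\chi_{J_0}+\chi_{J_1})(x_1)+\chi_{I_1}(x_{k+1}).$$

On $J_\omega$ we have $g^\circ=p(\omega)+mp^*(\omega)$. If $\omega\ne(1,\dots,1)$, this equals $p(\omega)-m\operatorname{sg}(\omega)<2$, and $H$ leaves it unchanged. If $\omega=(1,\dots,1)$, it equals $2+\tau+(2^{k+1}-1)m$, and $H$ subtracts $2^{k+1}m$. Hence
$$H(g^\circ)=p(\omega)-m\operatorname{sg}(\omega)\quad\text{on }J_\omega.\tag{12}$$
Directly from the definition, we also have
$$g^\circ=\omega_{k+1}\ \text{ on }I_\omega,\qquad g^\circ\le1+2m\le1+\tau/2\ \text{ when }(x_1,\dots,x_k)\in I_1^k.\tag{13}$$

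To check membership in a Hölder ball, we use the following observation. If $\|\partial_u^jh\|_\infty\le Cc_0\,t\,K_u(t)^j$ for all $u$ and all $j\le\lceil s_u\rceil$, then $h\in\mathcal H^{\underline s}(R/2)$ once the constant $c_0$ is small.

We also use two standard facts about priors [13]. First, the sum of the two error probabilities is at least one minus the total variation distance between a null mixture and an alternative mixture. Second, if $f$ and $f'$ are drawn independently from a prior, the distance between the corresponding mixture and a single law $\mathbb P_{\bar f}$ satisfies
$$4\,\mathrm{TV}^2\le\mathbb E\exp\big(\varepsilon^{-2}\langle f-\bar f,f'-\bar f\rangle\big)-1.\tag{14}$$

**Proposition A.2** (Lower bound). *We have $\rho_\varepsilon(\mathcal N_\beta)\ge c\,r_\varepsilon$ and $\rho_\varepsilon(\mathcal N_\beta)\ge c\,(e_\varepsilon/\log^2\varepsilon^{-1})^\beta$.*

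**Proof.** *First bound.* The function
$$\Psi(x)=\prod_{u\le k+1}(\chi_{I_1}-\chi_{I_0})(x_u)\prod_{u>k+1}\chi_{I_0}(x_u)$$
equals $\operatorname{sg}(\omega)$ on $I_\omega$ and $0$ on $J_\omega$. By Lemma A.5 it is at positive distance from $\mathcal S_k$.

Let $\Psi_j$ be its rescaled copies on the $K=\prod_uK_u(r_\varepsilon)$ boxes of the grid. Put $f=c_0r_\varepsilon\sum_j\zeta_j\Psi_j$, with independent symmetric signs $\zeta_j$. For small $c_0$, $f\in\mathcal H^{\underline s}(R)$. The set $\mathcal S_k$ is stable under multiplication by real numbers, and under restriction to a box followed by rescaling. Summing over the boxes gives $\operatorname{dist}(f,\mathcal S_k)\ge cr_\varepsilon$.

With $\bar f=0\in\mathcal N_\beta$, the expectation in (14) is at most
$$\cosh\Big(\frac{c_0^2r_\varepsilon^2}{K\varepsilon^2}\Big)^K\le\exp(c_0^4/2).$$
Taking $c_0$ small proves the first bound.

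*Second bound.* Put $q=\lceil\log\varepsilon^{-1}\rceil$, $\tau=1/(2q^2)$ and $a=c_0e_\varepsilon$. Cut $I_1^k$ into $D=\prod_{u\le k}K_u(e_\varepsilon)$ equal boxes, using $K_u(e_\varepsilon)$ intervals along the $u$-th axis. Let $\varphi_j$ be the rescaled copy of $\prod_{u\le k}\chi_{I_1}(x_u)$ on the $j$-th box. For $\theta\in[-2,2]^D$, set
$$f_\theta=aH(g^\circ)+a\sum_j\theta_j\varphi_j .$$
The $i$-th derivatives of the first term are $O(a\tau^{-i})$, which tends to zero. So, for small $c_0$, both $f_\theta$ and
$$g_\theta=a\Big(g^\circ+\sum_j\theta_j\varphi_j\Big)$$
belong to $\mathcal H^{\underline s}(R)$.

The function $H$ is the identity on $(-\infty,2+\tau/2]$. Thus, if $\theta\in[-1,1]^D$, then (13) gives $f_\theta=G(g_\theta)\in\mathcal N_\beta$.

Suppose instead that at least $D/4$ coordinates of $\theta$ equal $1+\tau$. Let $\Omega$ be the union of the corresponding sets $\{\varphi_j=1\}$, so that $|\Omega|\ge c$. At the points $x\in I_\omega$ considered in Lemma A.5, we have $f_\theta(x)=a\,p(\omega)$. By (12), the lemma applies with $\eta=am$, and
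$$\operatorname{dist}(f_\theta,\mathcal S_k)\ge c\,(a\tau)^\beta.\tag{15}$$

It remains to construct the priors. Let $z_j=\cos(j\pi/q)$ for $0\le j\le q$, and let $l_j$ be the value at $1+\tau$ of the $j$-th Lagrange basis polynomial for these nodes. Then $\sum_jl_j=1$, and $l_j$ has sign $(-1)^j$. Interpolating the Chebyshev polynomial of degree $q$ gives
$$\sum_j|l_j|=\cosh\big(q\operatorname{arcosh}(1+\tau)\big)\le\cosh(q\sqrt{2\tau})<2.$$
Put $M=\sum_jl_j^+=1+\sum_jl_j^-<2$, and define the probability measures
$$\mu_0=M^{-1}\sum_jl_j^+\delta_{z_j},\qquad\mu_1=M^{-1}\Big(\delta_{1+\tau}+\sum_jl_j^-\delta_{z_j}\Big).$$
Their moments agree up to order $q$. Under $\mu_0^{\otimes D}$, the function $f_\theta$ belongs to $\mathcal N_\beta$. Since $\mu_1(\{1+\tau\})>\frac12$ and $D\to\infty$, inequality (15) holds under $\mu_1^{\otimes D}$ with probability tending to one.

A sufficient statistic for $\theta$ consists of $D$ independent $N(\kappa\theta_j,1)$ variables, where $\kappa=a\|\varphi_j\|_2/\varepsilon\le c_0\le\frac12$. Expand the two univariate mixture densities in Hermite polynomials, as in [7], and apply the Cauchy–Schwarz inequality. Their total variation distance is at most
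$$\frac12\Big(\sum_{i>q}\frac{\kappa^{2i}}{i!}\Big(\int\theta^i\,d(\mu_1-\mu_0)\Big)^2\Big)^{1/2}\le\Big(\sum_{i>q}\frac1{i!}\Big)^{1/2}\le(q!)^{-1/2}.$$
The distance between the full mixtures is thus at most $D(q!)^{-1/2}\le C\varepsilon^{-2}(q!)^{-1/2}$, which tends to zero. □

### A.4. Proof of Theorem 5.1

**Part (i).** Relabel the variables so that the $k$ smallest $s'_u$ come first. Use the calibrating function with $\tau=2^{-k-3}$ and $a=c_0r'_\varepsilon$.

Cut $[0,1]^k$ into $D$ boxes, using $\lceil(r'_\varepsilon)^{-1/s'_u}\rceil$ intervals along the $u$-th axis. Let the $\varphi_j$ be rescaled translates of one smooth bump, such that $\varphi_j$ equals $1$ on the $j$-th box and vanishes outside that box and its neighbors. Let the $\zeta_j$ be independent and uniform on $[0,2\pi]$. Put $\chi=\prod_{u\le k}\chi_{I_1}(x_u)$ and
$$g_\zeta=g^\circ+\chi\Big(1+\tau+\tfrac12\cos\sum_j\zeta_j\varphi_j\Big),\qquad f_\zeta=aH(g_\zeta)=G(ag_\zeta).$$
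The derivatives of $H$ are now bounded by constants. The chain rule shows that $f_\zeta\in\mathcal N_\beta'$ for small $c_0$.

At every point some $\varphi_j$ equals $1$, so the phase $\sum_j\zeta_j\varphi_j$ is uniform modulo $2\pi$. Therefore
$$\bar f:=\mathbb Ef_\zeta=\frac a{2\pi}\int_0^{2\pi}H\big(g^\circ+\chi\,(1+\tau+\tfrac12\cos\vartheta)\big)\,d\vartheta .$$
Each derivative of $\bar f$ is $O(a)$, and hence $\bar f\in\mathcal H^{\underline s}(R)$.

On $J_\omega$, the value of $\bar f/a$ is given by (12). On $I_\omega$ with $\omega\ne(1,\dots,1)$, the argument of $H$ stays below $2$, so $\bar f=a\,p(\omega)$. On $I_{(1,\dots,1)}$, the term involving $\Gamma$ vanishes unless $|\cos\vartheta|\le2\tau$. This event has probability at most $2\tau$, so on this set
$$\bar f\ge a\big(2+\tau-2^{k+2}\tau m\big)=a(2+\tau-m/2).$$
Lemma A.5, with $\Omega=I_1^k$ and $\eta=am/2$, gives $\operatorname{dist}(\bar f,\mathcal S_k)\ge ca^\beta$.

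We compare $\bar f$ with the null mixture by means of (14). The inner product $\langle f_\zeta-\bar f,f_{\zeta'}-\bar f\rangle$ is a sum over the $D$ boxes of centered variables bounded by $Ca^2/D$. Grouping the boxes by their indices modulo $3$ gives $3^k$ groups, each made of independent variables. Hölder's inequality and Hoeffding's lemma bound the expectation in (14) by
$$\exp\Big(\frac{Ca^4}{D\varepsilon^4}\Big)\le\exp(Cc_0^4).$$
Taking $c_0$ small proves (i).

**Part (ii).** Here $\mathcal N_1\subset\mathcal N_1'$, so the lower bound follows from (i) and Proposition A.2.

For the upper bound, put $t=r_\varepsilon+e_\varepsilon\log\varepsilon^{-1}+r'_\varepsilon$. Since $s_u\le1$, the operator $P=P_t$ averages over boxes. Let $P'$ be the averaging operator of a refinement of this grid, with a number of intervals of order $t^{-1/s'_u}$ along the $u$-th axis. Then $\bar P=\Pi(P'-P)$ is an orthogonal projection of rank at most $Ct^{-1/\gamma_k'}$. By Lemma A.1, the statistic $U=T_{\bar P}(\{0\})$ satisfies, with probability at least $1-\alpha/4$,
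$$\big|U-\|\bar Pf\|_2^2\big|\le\tfrac12\|\bar Pf\|_2^2+Ct^2.\tag{16}$$

Let $\mathcal C$ be a $t$-net contained in
$$\{G\circ v:\ G\in\mathcal G_1,\ |G(0)|\le R+LR,\ v\in\operatorname{ran}\Pi P,\ \|v\|_\infty\le R\}.$$
Since $\gamma_k\le1$, we can take
$$\log|\mathcal C|\le C(t^{-1/\gamma_k}\log t^{-1}+t^{-1})\le Ct^2/\varepsilon^2.$$
Reject when both
$$U\le C_1t^2\qquad\text{and}\qquad\min_{h\in\mathcal C}T_P(\{h\})>C_2t^2 .$$
We work on the event where (16) holds and Lemma A.1 holds for $\mathcal C$. This event has probability at least $1-\alpha/2$.

For $f\in\mathcal H^{\underline s}(R)$, we have $\|\bar Pf\|_2\le\|f-Pf\|_2\le Ct$. Fix $C_1$ so that the first inequality holds for all such $f$.

Now let $f=G(g)\in\mathcal N_1'$, and suppose that $U\le C_1t^2$. By (16) and the bound $\|f-P'f\|_2\le Ct$, we have $\|\Pi(f-Pf)\|_2\le Ct$. The function $G(Pg)$ is constant on boxes, so it is orthogonal to $g-Pg=\Pi(I-P)g$. Hence
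$$L^{-1}\|g-Pg\|_2^2\le\langle G(g)-G(Pg),\,g-Pg\rangle=\langle\Pi(f-Pf),\,g-Pg\rangle\le Ct\,\|g-Pg\|_2 .$$
It follows that $\|f-G(Pg)\|_2\le Ct$, and so $\operatorname{dist}(Pf,\mathcal C)\le Ct$. The second inequality then fails if $C_2$ is large. Thus every null function is accepted on our event.

With $C_1$ and $C_2$ now fixed, both inequalities hold on that event for every $f\in\mathcal A(C't)$, provided $C'$ is large. □
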